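# The extended Kantorovich criterion is at most six Newton steps ahead of the classical one

Claude

*Autonomous unpublished manuscript*

**Abstract** Regmi, Argyros, George and Argyros (2023) proved that Newton's process converges under a criterion built from a center-Lipschitz constant $M_0$, a restricted Lipschitz constant $M$ and two constants attached to the first step. It can hold when Kantorovich's criterion fails by an arbitrarily large factor. For how many Newton steps can the classical criterion keep failing? The majorizing sequence gives no bound. We prove that under their hypotheses, in every Banach space, Kantorovich's inequality formed with $M$ holds from the sixth iterate on. For one real equation it holds from the fourth iterate on, and four is best possible. The best number for Banach spaces is therefore 4, 5 or 6; we do not determine which. Under the same hypotheses the convergence is quadratic if $M\ne M_0$, and $M\|x_n-x_*\|\le 2(2/3)^{2^{n-4}}$ for $n\ge4$ if $M\ge3M_0$, even when the majorizing sequence converges only linearly.

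**Keywords** Newton's process · Kantorovich criterion · Center-Lipschitz condition · Majorizing sequence

**Mathematics Subject Classification** 65J15 · 65H05 · 47J25

## 1 Introduction

Let $\Omega$ be an open subset of a Banach space $\mathcal U$, and let $\mathcal L$ be a Fréchet differentiable map from $\Omega$ to a Banach space $\mathcal V$. Newton's process (NP) for the equation $\mathcal L(x)=0$ is

$$x_{n+1}=x_n-\mathcal L'(x_n)^{-1}\mathcal L(x_n),\qquad n=0,1,2,\dots$$

We write $B[y,\rho]$ for a closed ball of $\mathcal U$. The classical convergence result is the following (Kantorovich and Akilov 1982; Deuflhard 2004).

**Theorem 1.1** *Let $D\subset\Omega$ be convex and $y\in D$. Suppose that $\mathcal L'(y)$ is invertible, $\|\mathcal L'(y)^{-1}\mathcal L(y)\|\le d$, and $\mathcal L'(y)^{-1}\mathcal L'$ is $L$-Lipschitz on $D$. If*

$$h=Ld\le\tfrac12$$

*and $B[y,\rho]\subset D$ for $\rho=2d/(1+\sqrt{1-2h})$, then NP started at $y$ converges to a solution in $B[y,\rho]$.*

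The criterion $h\le\frac12$ has been weakened repeatedly by means of center-Lipschitz constants (Argyros 2004; Argyros and Hilout 2010, 2012, 2013). We use the version of Regmi et al. (2023). It has positive parameters $\lambda,M_0,M,K_0,K$ and consists of the following conditions (H).

(H1) $\Gamma=\mathcal L'(x_0)^{-1}$ exists and $\|\Gamma\mathcal L(x_0)\|\le\lambda$.

(H2) $\|\Gamma(\mathcal L'(x)-\mathcal L'(x_0))\|\le M_0\|x-x_0\|$ on $\Omega$.

(H3) $\|\Gamma(\mathcal L'(x)-\mathcal L'(y))\|\le M\|x-y\|$ on $\Omega_1=\Omega\cap B[x_0,1/M_0]$.

(H4) $\|\Gamma(\mathcal L'(x_1)-\mathcal L'(x_0))\|\le K_0\|x_1-x_0\|$ and, for $0\le\xi\le1$,

$$\|\Gamma(\mathcal L'(x_0+\xi(x_1-x_0))-\mathcal L'(x_0))\|\le K\xi\|x_1-x_0\|.$$

(H5) $K_0\lambda<1$, and $M_0s_n<1$ for all $n$, where $s_0=0$, $s_1=\lambda$,

$$s_2=\lambda+\frac{K\lambda^2}{2(1-K_0\lambda)},\qquad s_{n+2}=s_{n+1}+\frac{M(s_{n+1}-s_n)^2}{2(1-M_0s_{n+1})}\quad(n\ge1).$$

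(H6) $B[x_0,s_*]\subset\Omega$, where $s_*=\lim s_n$.

For $K_0=K=M_0$, condition (H5) is the criterion of Argyros and Hilout (2012). Criteria that rest on the center condition alone (Gutiérrez and Hernández 2000; see also Dubin 2015) are of a different kind and are not studied here.

**Theorem 1.2** (Regmi et al. 2023, Theorem 3.1 and estimate (3.5)) *Under (H), NP is well defined, satisfies $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$, and converges to a solution $x_*\in B[x_0,s_*]$.*

When Kantorovich's criterion fails at $x_0$, one can also take a few steps and test it again. This is common practice; see Bucataru (2026) for a recent instance. With the constant of (H3), the test at $x_n$ is

$$h_n:=M\,\|\mathcal L'(x_n)^{-1}\mathcal L'(x_0)\|\,\|x_{n+1}-x_n\|\le\tfrac12. \tag{1.1}$$

Call the least $n$ for which (1.1) holds the *lead* of the extended criterion, and denote it by $N$.

**Example 1.3** Let $\mathcal L(x)=x^3-\alpha$, $x_0=1$ and $\Omega=(\alpha,2-\alpha)$, where $0<\alpha<\frac12$. Regmi et al. observe that Kantorovich's criterion fails at $x_0$, and report that their explicit criterion holds for $\alpha\ge0.42$. Even with the unrestricted constant $M=2(2-\alpha)$,

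$$h_1=\frac{2(2-\alpha)(1-\alpha)^2(8+\alpha)}{(2+\alpha)^4}.$$

This decreases in $\alpha$ and is below $\frac12$ at $\alpha=0.3$. So here the lead is one step.

How large can the lead be? We know of no earlier bound that is uniform under (H). The majorizing sequence cannot supply one, since for $M>M_0$ its bound for $h_n$ may exceed $\frac12$ for ever (Remark 2.2). Under (H) we prove the following.

- In every Banach space $N\le6$, and $N\le1$ if $M\le M_0$.
- On the real line the largest possible lead is exactly 4. If $K_0=K=M_0$, it is exactly 3. So in the worst scalar case the first-step constants are worth one Newton step.
- The convergence is quadratic if $M\neq M_0$, with a universal error bound if $M\ge3M_0$. The additional smallness conditions in Lemma 2.4 of Regmi et al. are not needed for this.

Section 2 contains the scalar estimates, and Sect. 3 treats Banach spaces. Real equations and extremal examples are in Sect. 4, and Sect. 5 concludes.

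## 2 Real sequences

Replace $\mathcal L$ by $F(x)=M_0\Gamma\mathcal L(x_0+x/M_0)$. This multiplies $x_n-x_0$, $\lambda$ and $s_n$ by $M_0$, divides the four Lipschitz parameters by $M_0$, and leaves $h_n$ unchanged. In all lemmas and proofs we therefore assume

$$x_0=0,\qquad F'(0)=I,\qquad M_0=1,\qquad M=\kappa,$$

where $\kappa$ is the original ratio $M/M_0$. As in Regmi et al. (2023), let $\gamma\in(0,1)$ be the root of

$$2\gamma^2=\kappa(1-\gamma). \tag{2.1}$$

It increases with $\kappa$ and equals $\frac12$ at $\kappa=1$. Put

$$u_n=\gamma^{n-1}(1-\lambda)\quad(n\ge1),\qquad u=u_2.$$

**Lemma 2.1** *Let $K_0\lambda<1$ and $\lambda<1$. Then (H5) holds if and only if*

$$1-s_2\ge\gamma(1-s_1). \tag{2.2}$$

*In that case $1-s_n\ge u_n$ and $s_{n+1}-s_n\le(1-\gamma)u_n$ for all $n\ge1$.*

*Proof* Put $p_n=(s_{n+1}-s_n)/(1-s_n)$ for $n\ge1$. Condition (H5) says that every $p_n$ is less than 1. As long as this is so,

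$$\frac{p_{n+1}}{p_n}=\frac{\kappa p_n}{2(1-p_n)^2}.$$

The right side increases with $p_n$ and equals 1 at $p_n=1-\gamma$. If $p_1>1-\gamma$, then $p_n$ grows at least geometrically, and (H5) fails.

If $p_1\le1-\gamma$, which is (2.2), then $p_n\le1-\gamma$ for all $n$. Hence $1-s_n\ge u_n>0$. The last estimate follows by induction from

$$\tfrac\kappa2(1-\gamma)^2u_n^2=(1-\gamma)u_{n+1}^2. \tag{2.3}$$

∎

**Remark 2.2** The sufficiency of (2.2) is the content of Lemma 2.2 of Regmi et al. If (2.2) is an equality, then $s_n=1-u_n$ for $n\ge1$. The majorizing sequence then converges linearly, with a ratio $\gamma$ that tends to 1 as $\kappa\to\infty$. Its bound for $h_n$ is $\kappa p_n=2\gamma^2$ at every step, and this exceeds $\frac12$ when $\kappa>1$.

For $\gamma>\frac12$ we use the parameters

$$w=\sqrt{2\gamma-1},\qquad c=\frac{1+w^2}{1+w}\le1.$$

By (2.1),

$$\gamma=\frac{1+w^2}2,\qquad \kappa(1-w)=2c\gamma=c^2(1+w). \tag{2.4}$$

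**Lemma 2.3** *Let $\eta=c\gamma$ for $0.6\le w<0.85$, and $\eta=\sqrt{2/3}$ for $0.85\le w\le1$. Then*

$$\eta^2\varphi(w)\le\tfrac23w,\qquad\text{where }\ \varphi(w)=c^2\gamma+\tfrac23(1-w).$$

*Proof* On $[0.6,1]$, both $\gamma$ and $c=w-1+2/(1+w)$ are positive, increasing and convex in $w$. Hence $\varphi$ and $c^2\gamma^2$ are convex. Direct evaluation gives:

| $w$ | $\varphi$ | $c^2\gamma^2$ |
|---|---|---|
| $0.6$ | $<0.76$ | $<0.34$ |
| $0.85$ | $<0.85$ | $<0.65$ |
| $1$ | $1$ | $1$ |

By convexity, $\varphi(w)\le w$ on $[0.85,1]$. On $[0.6,0.85]$, the inequalities $\varphi\le0.85$ and $0.85\,c^2\gamma^2\le\frac23w$ hold at both endpoints, and therefore throughout. ∎

## 3 Restarting NP

Assume (H). The iterates and $x_*$ lie in the convex set $B[0,s_*]$. On this set $F'$ is $\kappa$-Lipschitz and $\|I-F'(x)\|\le\|x\|$. Write

$$d_n=\|x_{n+1}-x_n\|,\qquad e_n=\|x_n-x_*\|,\qquad r_n=\|F(x_n)\|,$$

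$$b_n=\|F'(x_n)^{-1}\|^{-1},\qquad \mu_n=1-\|x_n\|,\qquad \mu_*=1-\|x_*\|.$$

Thus $h_n=\kappa d_n/b_n$. Banach's perturbation lemma and Taylor's formula give the standard estimates

$$b_n\ge\mu_n,\qquad b_{n+1}\ge b_n-\kappa d_n,\qquad d_n\le\frac{r_n}{b_n},\qquad r_{n+1}\le\frac{\kappa d_n^2}2,\qquad e_{n+1}\le\frac{\kappa e_n^2}{2b_n}. \tag{3.1}$$

They imply Kantorovich's recurrence $h_{n+1}\le h_n^2/(2(1-h_n)^2)$ for $h_n<1$. Hence (1.1), once satisfied, holds at all later iterates.

Theorem 1.2, Lemma 2.1 and (2.3) give

$$\mu_n\ge u_n,\quad d_n\le(1-\gamma)u_n\quad(n\ge1),\qquad r_n\le(1-\gamma)u_n^2\quad(n\ge2). \tag{3.2}$$

In particular, $\kappa d_n\le2\gamma^2u_n$ and $h_n\le2\gamma^2$ for $n\ge1$.

The next three lemmas provide information that the majorizing sequence discards. First, (H) permits a long first step only if $F'(x_1)$ is far from singular.

**Lemma 3.1** *If $u\le\gamma/(2\gamma+1)$, then $b_1\ge\gamma$.*

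*Proof* By (H4), the number $a=\|I-F'(x_1)\|$ satisfies $a\le\min\{K_0,K\}\lambda<1$. Hence

$$\frac{a\lambda}{2(1-a)}\le s_2-s_1\le(1-\gamma)(1-\lambda).$$

The hypothesis is equivalent to $(1-\lambda)/\lambda\le1/(2\gamma)$. So $a/(1-a)\le(1-\gamma)/\gamma$, and $b_1\ge1-a\ge\gamma$. ∎

Second, for $\gamma>\frac12$ the iterates stay farther from the unit sphere than (3.2) predicts.

**Lemma 3.2** *For $n\ge2$,*

$$\mu_{n+1}\ge u_{n+1}+(\gamma-\tfrac12)(u^2-u_n^2).$$

*Proof* Let $G(x)=x-F(x)$, so that $\|G'(x)\|\le\|x\|$. By (3.2), $\|G(x_2)\|\le1-u+(1-\gamma)u^2$. For $k\ge2$, convexity of the norm and $d_k\le u_k-u_{k+1}$ give

$$\|G(x_{k+1})-G(x_k)\|\le d_k\,\frac{\|x_k\|+\|x_{k+1}\|}2\le\frac{(1-u_{k+1})^2-(1-u_k)^2}2.$$

The Newton equation can be written as $x_{n+1}=G(x_n)+G'(x_n)(x_{n+1}-x_n)$. Therefore

$$\|x_{n+1}\|\le1-u+(1-\gamma)u^2+\frac{(1-u_n)^2-(1-u)^2}2+(1-u_n)(1-\gamma)u_n.$$

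The right side equals $1-\gamma u_n-(\gamma-\frac12)(u^2-u_n^2)$. ∎

Third, the solution itself stays away from that sphere. The proof uses the averaged derivative familiar from uniqueness arguments, such as Proposition 3.2 of Regmi et al.

**Lemma 3.3** *Let $\gamma>\frac12$, and put*

$$v=\tfrac12(1+w)u,\qquad A=F'(x_2),\qquad Q=\int_0^1F'(x_*+t(x_2-x_*))\,dt.$$

*Then $\mu_*\ge wu$, $r_2\le(1-w)uv$ and $e_2\le(1-w)u$. Moreover,*

$$\|I-A\|\le1-v,\qquad\|I-Q\|\le1-v,\qquad\|A-Q\|\le v. \tag{3.3}$$

*Proof* We have $F(x_2)=Q(x_2-x_*)$ and $\|I-Q\|\le1-\frac12(\mu_2+\mu_*)$. Hence

$$r_2\ge\tfrac12(\mu_2+\mu_*)e_2\ge\tfrac12(\mu_2^2-\mu_*^2).$$

By (3.2), $r_2\le\frac12(1-w^2)u^2=(1-w)uv$. Since $\mu_2\ge u$ and $\mu_*\ge0$, it follows that $\mu_*\ge wu$. Thus $\frac12(\mu_2+\mu_*)\ge v$, which gives the bounds for $e_2$ and $\|I-Q\|$. Finally, $\|I-A\|\le1-u\le1-v$, and (2.4) gives $\|A-Q\|\le\kappa e_2/2\le c^2v\le v$. ∎

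Under (3.3), the usual bound for $\|A^{-1}-Q^{-1}\|$ is $1/v$. We improve it by a fixed factor, valid in every Banach space. This keeps the lead bounded as $M/M_0\to\infty$.

**Lemma 3.4** *If bounded operators $A,Q$ on a Banach space satisfy (3.3) with $0.27\le v\le1$, then*

$$\|A^{-1}-Q^{-1}\|\le\frac{\sqrt{2/3}}v.$$

*Proof* Let $\sigma=0.73$ and $\tau=(1-\sigma)/v\le1$. The operators $S=I-\tau A$ and $T=I-\tau Q$ have norm at most $1-\tau+\tau(1-v)=\sigma$. Also $\|S-T\|\le1-\sigma$. By the Neumann series,

$$A^{-1}-Q^{-1}=\tau\sum_{j\ge1}(S^j-T^j).$$

For $j\le5$ use the telescoping bound $\|S^j-T^j\|\le j\sigma^{j-1}(1-\sigma)$. For $j\ge6$ use $\|S^j-T^j\|\le2\sigma^j$. Then

$$v\|A^{-1}-Q^{-1}\|\le(1-\sigma)^2\sum_{j=1}^5j\sigma^{j-1}+2\sigma^6=1-\sigma^5(6-7\sigma)<0.816<\sqrt{2/3}.$$

∎

We can now prove the main result, which is stated in the original variables.

**Theorem 3.5** *Under conditions (H), the following assertions hold.*

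*(i) $h_n\le\frac12$ for all $n\ge6$. If $M\le M_0$, this holds for all $n\ge1$.*

*(ii) If $M\ge3M_0$, then*

$$\|x_n-x_*\|\le\frac2M\left(\frac23\right)^{2^{n-4}}\qquad(n\ge4).$$

*(iii) If $M\ne M_0$, there is a constant $C$ such that $\|x_{n+1}-x_*\|\le C\|x_n-x_*\|^2$ for all $n$.*

*Proof* We distinguish three ranges of $\gamma$.

**Case $\gamma\le\frac12$.** This is the case $M\le M_0$. Here $h_1\le2\gamma^2\le\frac12$.

**Case $\frac12<\gamma<0.68$.** If $u\le\frac14$, then Lemma 3.1 applies. Since $\kappa d_1\le2\gamma u$, it gives $h_1\le2u\le\frac12$.

Let $u>\frac14$. Put $g_n=\mu_n/u_n$ and $y_n=d_n/((1-\gamma)u_n)$. By (2.3), (3.1) and (3.2),

$$y_3\le1,\qquad y_{n+1}\le\frac{y_n^2}{g_{n+1}},\qquad h_n\le\frac{2\gamma^2y_n}{g_n}.$$

Consequently,

$$h_6\le\frac{2\gamma^2}{(g_4^2g_5g_6)^2}. \tag{3.4}$$

Lemma 3.2 gives $g_n\ge1+(\gamma-\frac12)u(\gamma^{2-n}-\gamma^{n-4})$ for $n\ge4$. Therefore

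$$g_4^2g_5g_6\ge1+(\gamma-\tfrac12)\,u\,\big[2(\gamma^{-2}-1)+(\gamma^{-3}-\gamma)+(\gamma^{-4}-\gamma^2)\big].$$

The bracket decreases in $\gamma$ and exceeds 9 at $\gamma=0.68$. Since $u>\frac14$, the right side exceeds $2\gamma$. By (3.4), $h_6<\frac12$.

**Case $\gamma\ge0.68$.** Equivalently, $w\ge0.6$, or $\kappa\ge2.89$. With $\eta$ as in Lemma 2.3, we claim that

$$e_3\le\eta(1-w)u. \tag{3.5}$$

By (3.1), Lemma 3.3 and (2.4),

$$e_3\le\frac{c\gamma u}{b_2}\,(1-w)u. \tag{3.6}$$

There are three possibilities.

- If $w<0.85$, then (3.5) follows from (3.6) and $b_2\ge u$.
- If $w\ge0.85$ and $u\le0.3$, then $\gamma>\frac34$ and Lemma 3.1 applies. So $b_2\ge\gamma-2\gamma u\ge\frac43\gamma u$, and (3.6) gives $e_3\le\frac34(1-w)u$. This implies (3.5).
- If $w\ge0.85$ and $u>0.3$, then $v>0.27$. Since $x_3-x_*=(Q^{-1}-A^{-1})F(x_2)$, Lemmas 3.3 and 3.4 give $e_3\le\sqrt{2/3}\,r_2/v\le\eta(1-w)u$.

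This proves (3.5). As $b_3\ge\gamma u$, estimates (3.1) and (2.4) now give $e_4\le c\eta^2(1-w)u$. By (2.4) and Lemma 2.3,

$$\Big(\frac\kappa2+\frac23\Big)e_4\le\eta^2\varphi(w)u\le\frac23wu.$$

Thus $e_4<wu$ and $E_4\le\frac23$, where

$$E_n=\frac{\kappa e_n}{2(wu-e_n)}.$$

By Lemma 3.3, $b_n\ge\mu_n\ge wu-e_n$. So if $e_n<wu$ and $E_n\le1$, then $e_{n+1}\le E_ne_n\le e_n$, and hence $E_{n+1}\le E_n^2$. By induction,

$$E_n\le(2/3)^{2^{n-4}}\qquad(n\ge4). \tag{3.7}$$

Using $d_6\le e_6+e_7$, we obtain

$$h_6\le2E_6(1+E_6)\le2\cdot\frac{16}{81}\cdot\frac{97}{81}<\frac12.$$

This completes the proof of (i). Assertion (ii) follows from (3.7) and $\kappa e_n\le2E_n$, because $\kappa e_n$ equals $M\|x_n-x_*\|$ in the original variables.

For (iii) it suffices, by (3.1), to show that $\inf_nb_n>0$. If $\kappa<1$, then (H3) gives $b_n\ge1-\kappa$. If $\kappa>1$, then $b_n\ge\mu_n>0$ and $\mu_n\to\mu_*\ge wu>0$. ∎

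**Remark 3.6** Theorem 1.1 also has a domain hypothesis. Let $n\ge1$ and $h_n\le\frac12$, and put $\rho_n=2d_n/(1+\sqrt{1-2h_n})$. If $\gamma\ge\frac12$, then $\rho_n\le2d_n\le u_n$. If $\gamma<\frac12$, then $\sqrt{1-2h_n}\ge\sqrt{1-4\gamma^2}\ge1-2\gamma$, so $\rho_n\le d_n/(1-\gamma)\le u_n$.

In the original variables, Kantorovich's ball at $x_n$ therefore lies in $B[x_0,1/M_0]$. If $\Omega$ contains the latter ball, all hypotheses of Theorem 1.1 hold at $x_6$ with $D=\Omega_1$.

## 4 Special cases and examples

For one real equation, the largest lead can be found exactly.

**Theorem 4.1** *Let $\mathcal U=\mathcal V=\mathbb R$ and assume (H). Then $N\le4$. If also $K_0=K=M_0$, then $N\le3$. Both bounds are attained.*

*Proof* By Theorem 3.5 we may assume $\gamma>\frac12$. Put

$$k_n=\kappa d_n,\qquad R_n=\kappa r_n/u_n^2.$$

On the line, $b_n=F'(x_n)$ and $r_n=b_nd_n$. Hence $h_n=\kappa r_n/b_n^2\le R_n$.

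By (3.2), $R_2\le2\gamma^2$. If $K_0=K=M_0$, then $r_1\le\lambda^2/2=u_1(s_2-s_1)$, so also $R_1\le2\gamma^2$. It is therefore enough to prove that, for $m\ge1$,

$$R_m\le2\gamma^2\quad\Longrightarrow\quad h_{m+2}\le\tfrac12.$$

We may assume that none of $x_m,x_{m+1},x_{m+2}$ is a solution. Say that step $n$ *crosses* if $F(x_n)F(x_{n+1})<0$. Let $f(t)$ be the value of $F'$ at distance $t$ from $x_n$ in the direction of $x_{n+1}$.

If step $n$ crosses, then $r_{n+1}=\int_0^{d_n}(f(t)-b_n)\,dt$. Integrating the bound $f(t)\le\min\{b_n+\kappa t,\ b_{n+1}+\kappa(d_n-t)\}$ gives

$$\kappa r_{n+1}\le\frac{k_n^2}2-\frac{z_n^2}4,\qquad z_n=k_n+b_n-b_{n+1}\in[0,2k_n]. \tag{4.1}$$

If step $n$ does not cross, then $r_n-r_{n+1}=\int_0^{d_n}f(t)\,dt\ge\frac12(u_n+u_{n+1})d_n$. Since $k_n\ge\sqrt{2\kappa r_{n+1}}$, this gives

$$R_n\ge\psi(R_{n+1}),\qquad \psi(R)=\gamma^2R+\tfrac12\gamma(1+\gamma)\sqrt{2R}. \tag{4.2}$$

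**Case 1: step $m$ crosses.** Insert $z_m^2\ge2k_mz_m-k_m^2$ in (4.1), and use $k_m\le2\gamma^2u_m\le2b_m$. Then

$$b_{m+1}k_{m+1}=\kappa r_{m+1}\le\tfrac14k_m(k_m-2b_m)+\tfrac12k_mb_{m+1}\le\tfrac12k_mb_{m+1}.$$

So $k_{m+1}\le k_m/2\le u_{m+1}$. Step $m+1$ reverses direction and is shorter than step $m$, so $x_{m+2}$ lies between $x_m$ and $x_{m+1}$. Hence $b_{m+2}\ge u_{m+1}$, and

$$h_{m+2}\le\frac{k_{m+1}^2}{2b_{m+2}^2}\le\frac12.$$

**Case 2: step $m$ does not cross, and step $m+1$ does.** Since $\psi(1)>2\gamma^2$, estimate (4.2) gives $h_{m+1}\le R_{m+1}<1$. Write $k=k_{m+1}$ and $b=b_{m+2}$, so that $k<b_{m+1}$. If $b\ge k$, then $h_{m+2}\le k^2/(2b^2)\le\frac12$. Otherwise $z_{m+1}\ge2k-b>0$, and (4.1) gives

$$\kappa r_{m+2}\le\frac{k^2}2-\frac{(2k-b)^2}4=\frac{b^2}4-\frac{(k-b)^2}2.$$

Thus $h_{m+2}\le\frac14$.

**Case 3: neither step crosses.** Suppose that $R_{m+2}>\frac12$. By (4.2), $R_{m+1}>\psi(\frac12)=\gamma^2+\gamma/2\ge\gamma$. Using (4.2) again, together with $\sqrt{2\gamma}\le\gamma+\frac12$, we get

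$$\frac{R_m}{\gamma^2}>\gamma+\frac{1+\gamma}{\sqrt{2\gamma}}\ge\gamma+1+\frac1{2\gamma+1}=2+\frac{\gamma(2\gamma-1)}{2\gamma+1}\ge2.$$

This contradicts $R_m\le2\gamma^2$.

Examples 4.2 and 4.3 show that the bounds are attained. ∎

In the examples, $\Omega=\mathbb R$ and $x_0=0$. The derivative $\mathcal L'$ is the piecewise linear function through the listed points, extended by constants on both sides. By Lemma 2.1, condition (H5) amounts to $2t^2\ge\kappa(1-t)$ for the positive number $t=(1-M_0s_2)/(1-M_0s_1)$.

**Example 4.2** (Lead four) Let $\mathcal L(0)=-29\cdot1008$, and let $\mathcal L'$ pass through

$$(0,29),\quad(1008,28),\quad(1026,10),\quad(1034.1,\,18.1),\quad(1042.2,\,10).$$

Conditions (H1)–(H4) hold with

$$\lambda=1008,\qquad M=\frac1{29},\qquad M_0=\frac1{29\cdot54},\qquad K_0=K=\frac1{29\cdot1008}.$$

Here $\kappa=54$, $s_2=1026$ and $t=30/31$. Since $1800/961>54/31$, conditions (H) hold. The iterates are as follows.

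| $n$ | $x_n$ | $\mathcal L(x_n)$ | $\mathcal L'(x_n)$ | $h_n$ |
|---|---|---|---|---|
| 0 | $0$ | $-29232$ | $29$ | $1008/29$ |
| 1 | $1008$ | $-504$ | $28$ | $9/14$ |
| 2 | $1026$ | $-162$ | $10$ | $1.62$ |
| 3 | $1042.2$ | $65.61$ | $10$ | $0.6561$ |

Thus $N=4$.

Shrinking the domain does not help. Kantorovich's ball at $x_1$, $x_2$ or $x_3$ contains an interval on which $\mathcal L'$ has slope $\pm1$. So does the ball at $x_0$, whose radius exceeds $1008$. Hence Theorem 1.1 applies at none of these four points, for any choice of $D$.

**Example 4.3** (Lead three without first-step constants) Let $\mathcal L(0)=-1050$, and let $\mathcal L'$ pass through

$$(0,14),\quad(75,10),\quad(82.5,\,17.5),\quad(90,10).$$

Take $\lambda=75$, $M=1/14$ and $K_0=K=M_0=2/525$. Then $\kappa=75/4$, $s_2=90$ and $t=23/25$, so conditions (H) hold. We find $x_1=75$, $x_2=90$ and

$$h_0=\frac{75}{14},\qquad h_1=\frac32,\qquad h_2=\frac9{16}.$$

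Thus $N=3$.

**Example 4.4** (The threshold $M=M_0$) The bound $N\le1$ of Theorem 3.5 fails for every ratio $\kappa>1$. Take $M_0=1$ and $M=\kappa$, and put

$$\beta=\gamma+2\gamma^2>1,\qquad a=1-\beta(1-\lambda).$$

By the intermediate value theorem, some $\lambda\in(1-1/\beta,1)$ satisfies

$$a\lambda=2(1-a)(1-\gamma)(1-\lambda).$$

Let $\mathcal L(0)=-\lambda$, and let $\mathcal L'$ pass through $(0,1)$, $(\lambda,1-a)$ and $(1-u_2,u_2)$. Its two slopes are $-a/\lambda\in(-1,0)$ and $-\kappa$. Conditions (H) hold with $K_0=K=a/\lambda$, and (2.2) is an equality.

We have $x_2=1-u_2$ and $r_2=\kappa d_1^2/2$. Hence $h_2=2\gamma^2>\frac12$, and so $N\ge3$.

## 5 Conclusion

Whenever conditions (H) hold, Kantorovich's inequality (1.1) holds after at most six Newton steps. This number does not depend on the space, the operator or the Lipschitz parameters. On the real line the exact number is four, and it drops to three without the first-step constants. For $M\ne M_0$, the linear rate of the majorizing sequence on the boundary of the criterion is never the rate of NP itself. Whether a lead of five or six occurs in some Banach space remains open.
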